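\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{mathptmx}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\bias}{bias}

\title{The Conservation of Bias and Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression model with more features fits its training data better, and its estimates vary more. For nested linear models, Barr, Shaw and Sobel state this as a pair of inequalities. The one for bias is immediate, and they obtain the one for variance from Cauchy's interlacing theorem. We show that the second inequality is the first, applied to a different response vector. By the Pythagorean theorem, the training cost at any vector and the normalized variance of the fit along that vector have a sum which does not depend on the model. The proof takes a few lines and inverts no matrix. It orders the variances of all linear combinations of the coefficients, and hence the spectral radii of the covariance matrices.
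\end{abstract}

\noindent\textbf{Keywords:} Regression Models $\cdot$ Nested Models $\cdot$ Bias-Variance Tradeoff $\cdot$ Pythagorean Theorem $\cdot$ Spectral Radius

\section{Introduction}
Anyone who selects features for a regression relies on the \textsc{bias-variance tradeoff}: a closer fit is paid for with less stable estimates. The main theorem of [Barr, Shaw and Sobel, 2021] \cite[Theorem 4.2]{BSS} is a precise form of this principle. When columns are deleted from the design matrix of a linear model, the training cost cannot go down, and the spectral radius of the covariance matrix of the estimated coefficients cannot go up. The first assertion only compares the minima of a function over a set and over a subset. The second is customarily treated as a separate problem about inverse matrices. Our purpose is to do away with that separate problem.

\subsection{The Tradeoff as a Right Triangle}
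Take any vector $y$ with one entry for each observation, and fit the model to it as though it were the response. The residual and the fitted vector are the legs of a right triangle with hypotenuse $y$. The square of the first leg is a training cost. The square of the second is, in units of the noise variance, the variance of $y^T\widehat Y$, where $\widehat Y$ is the fit to the actual, random response. Changing the model leaves the hypotenuse alone, so when one leg shrinks the other grows. Section \ref{compare} writes this out.

\section{The Linear Model and Its Submodels}
We keep the notation of \cite{BSS}. In the linear model
$$Y=X\beta+\epsilon,$$
the design $X\in\mathbb{R}^{N\times p}$ is fixed and has rank $p$. The errors in \cite{BSS} are Gaussian, but all we require of $Y$ is that $\var(Y)=\sigma^2I_N$ with $\sigma^2>0$. In other words,
\begin{equation}\label{noise}
\var(a^TY)=\sigma^2\|a\|^2\qquad\text{for every fixed } a\in\mathbb{R}^N.
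\end{equation}
The mean of $Y$ is arbitrary, so the model may be misspecified.

The effect of omitting a feature has been studied at least since [Cochran, 1938] \cite{Cochran}. That omission cannot raise the variance of a coefficient or a prediction is classical; see [Walls and Weeks, 1969] \cite{WallsWeeks}, [Rao, 1971] \cite{Rao} and the survey [Hocking, 1976] \cite{Hocking}. Besides interlacing, the known arguments use partitioned inverses, the Gauss-Markov theorem, Rayleigh quotients, or differences of projections. Thus the inequalities below are not new, and our concern is only with their proof. We compare the arguments in Section \ref{closing}.

\textsc{Estimation}. The \textsc{least squares} estimate $\widehat\beta$ minimizes $\|Y-Xb\|^2$ over $b\in\mathbb{R}^p$. Equivalently,
$$\widehat Y=X\widehat\beta=MY,$$
where $M$ is the orthogonal projection onto the column space of $X$. The proof needs no formula for $\widehat\beta$ or for $M$.

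\subsection{Nesting as a Constraint}
Call the model above the \textit{saturated model} $L$. A \textit{nested model} $L^*$ uses a matrix $X^*$ made of $q$ of the columns of $X$, where $1\le q<p$. We record its coefficients in $\mathbb{R}^p$, with zeros in the deleted positions, and write $S\subset\mathbb{R}^p$ for the subspace of all such vectors. Then $\widehat\beta^*$ minimizes $\|Y-Xb\|^2$ over $b\in S$, and
$$\widehat Y^*=X\widehat\beta^*=M^*Y,$$
where $M^*$ is the orthogonal projection onto the column space of $X^*$.

\section{Measuring Bias and Variance}
In \cite{BSS} the \textsc{bias} of a model means its training cost. This cost makes sense for any response vector, observed or not.

\begin{definition}
For $y\in\mathbb{R}^N$, put
$$
\bias_y(L)=\min_{b\in\mathbb{R}^p}\|y-Xb\|^2=\|y-My\|^2,\qquad
\bias_y(L^*)=\min_{b\in S}\|y-Xb\|^2=\|y-M^*y\|^2 .
$$
The values at the observed response $y=Y$ are written $\bias(L)$ and $\bias(L^*)$.
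\end{definition}

\subsection{The size of a covariance matrix}
As in \cite{BSS}, the \textsc{variance} of a model is the covariance matrix of its estimated coefficients, measured by its \textsc{spectral radius} $\lambda_1$. This is the variance in the worst direction:
\begin{equation}\label{size}
\var(L)=\lambda_1\big(\var(\widehat\beta)\big)=\max_{\|c\|=1}\var(c^T\widehat\beta).
\end{equation}
Indeed, expanding a unit vector $c$ in an orthonormal eigenbasis expresses $c^T\var(\widehat\beta)c$ as a weighted average of the eigenvalues, and a top eigenvector attains $\lambda_1$. The same goes for $\var(L^*)$. The zeros inserted in $\widehat\beta^*$ only add zero rows and columns to its covariance matrix, which does not change $\lambda_1$.

\section{Deducing the variance inequality from the bias inequality}\label{compare}
We first look at one model at a time.

\begin{claim}\label{conservation}
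For every fixed $y\in\mathbb{R}^N$,
$$
\bias_y(L)+\frac{\var(y^TX\widehat\beta)}{\sigma^2}
\;=\;\|y\|^2\;=\;
\bias_y(L^*)+\frac{\var(y^TX\widehat\beta^*)}{\sigma^2}.
$$
\end{claim}

By (\ref{noise}), the variable $y^TX\widehat\beta=y^TMY=(My)^TY$ has variance $\sigma^2\|My\|^2$. So the first equality is the Pythagorean theorem, $\|y-My\|^2+\|My\|^2=\|y\|^2$. The second is the same with $M^*$ in place of $M$. This proves the claim.

Now $\bias_y(L)\le\bias_y(L^*)$ for every $y$, because $S\subset\mathbb{R}^p$. The rows of $X$ span $\mathbb{R}^p$, so any $c\in\mathbb{R}^p$ satisfies $c^T=y^TX$ for some $y$, and the claim gives
\begin{equation}\label{exchange}
\var(c^T\widehat\beta)-\var(c^T\widehat\beta^*)=\sigma^2\big(\bias_y(L^*)-\bias_y(L)\big)\ \ge\ 0.
\end{equation}
Maximizing each variance over unit vectors $c$ yields $\var(L)\ge\var(L^*)$. \hfill$\square$

\medskip
We have obtained the theorem of \cite{BSS}, together with its extension to every direction.

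\begin{theorem}\label{main}
Let $X$ have full column rank, let $\var(Y)=\sigma^2I_N$, and let $L^*$ be nested in $L$. Then
$$\bias(L)\le\bias(L^*)\qquad\text{and}\qquad\var(L)\ge\var(L^*).$$
Moreover, $\var(c^T\widehat\beta)\ge\var(c^T\widehat\beta^*)$ for every $c\in\mathbb{R}^p$. \hfill$\square$
\end{theorem}

The argument in \cite{BSS} also asserts an ordering for the fitted values. This is included: taking $c=X^Ty$ gives $\var(y^T\widehat Y)\ge\var(y^T\widehat Y^*)$ for all $y$, so $\var(\widehat Y)-\var(\widehat Y^*)$ is positive semidefinite.

\subsection{True and estimated variances}
Theorem \ref{main} concerns the true covariance matrices, which is how the variance of a model is defined in \cite[Section 3.1]{BSS}. That paper also compares, heuristically, the residual estimates
$$\widehat{\sigma}^2=\frac{\bias(L)}{N-p},\qquad \widehat{\sigma}^{*2}=\frac{\bias(L^*)}{N-q}.$$
Nothing is lost by omitting this step, because the variance inequality becomes false when these estimates replace $\sigma^2$. For any $N\ge3$, let $X$ consist of the first two columns of $I_N$, let $X^*$ be the first column, and suppose we observe $Y=(0,t,1,\dots,1)^T$ with $t>1$. Both $X^TX$ and ${X^*}^TX^*$ are identity matrices, so the estimated spectral radii are
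$$\widehat{\sigma}^2=1\qquad\text{and}\qquad\widehat{\sigma}^{*2}=\frac{t^2+N-2}{N-1}>1.$$
The reversal persists near this $Y$, so it has positive probability under Gaussian errors. The true values for this design are $\var(L)=\var(L^*)=\sigma^2$, which also shows that the inequality need not be strict.

The nested model in \cite{BSS} is written with its own noise level $\sigma^*$. When both models describe the same $Y$ with a fixed design, necessarily $\sigma^*=\sigma$. If $\sigma^*$ is instead treated as a free parameter, then $\var(L^*)$ is multiplied by $(\sigma^*/\sigma)^2$. The variance inequality then holds for $\sigma^*\le\sigma$, and the design above violates it for every $\sigma^*>\sigma$.

\section{Other Regression Frameworks}
The later parts of \cite{BSS} carry the theorem over to information matrices. Let $F$ be a symmetric positive definite matrix and $F^*$ a principal submatrix. Factor $F=Z^TZ$, so that $F^*={Z^*}^TZ^*$ for a subset $Z^*$ of the columns of $Z$. With $\sigma=1$, the designs $Z$ and $Z^*$ have least squares covariance matrices $F^{-1}$ and $(F^*)^{-1}$. Theorem \ref{main} therefore gives
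\begin{equation}\label{info}
\lambda_1\big((F^*)^{-1}\big)\le\lambda_1\big(F^{-1}\big).
\end{equation}

\subsection{Generalized Linear Models}
For a \textsc{generalized linear model}, $F=X^TWX$ with $W$ a diagonal matrix of positive weights. If the two models share $W$, then $F^*={X^*}^TWX^*$ is a principal submatrix of $F$, and (\ref{info}) applies. Display (4) of \cite{BSS} has the opposite inequality sign, which $F=\mathrm{diag}(2,1)$ and $F^*=(2)$ rule out.

Some condition on the weights is needed. Consider Poisson regression with the log link, design rows $(1,1)$ and $(-1,1)$, and counts $(2,2)$. The saturated fit has means $(2,2)$, so $F=4I_2$. The fit on the first column alone maximizes $-e^b-e^{-b}$ and has means $(1,1)$, so $F^*=(2)$. With these separately fitted weights, (\ref{info}) fails.

\subsection{Proportional Hazards and Autoregression}
In the \textsc{Cox model}, the nested log partial likelihood is the restriction of the saturated one to $S$. At any point of $S$, its negative Hessian is therefore a principal submatrix of the saturated negative Hessian, and (\ref{info}) applies if the latter is positive definite. For an \textsc{autoregression}, (\ref{info}) likewise applies to a positive definite covariance matrix of $p$ lagged values and the submatrix belonging to the retained lags. We make no claim about Cox models evaluated at two different estimates, autoregressions with different innovation variances, or ARMA models.

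\subsection{A closing comparison}\label{closing}
The proof in \cite{BSS} rests on the interlacing theorem. Two textbook proofs rest instead on the inverse of a partitioned matrix \cite[Section 7.7]{HornJohnson}, or on the Gauss-Markov theorem \cite{Christensen} applied within the nested model. None of these results is used here.

The shortest earlier proof known to us keeps only the extreme case of interlacing, which follows from the \textsc{Rayleigh quotient} \cite[Sections 4.2--4.3]{HornJohnson}. One solves the normal equations, computes $\var(\widehat\beta)=\sigma^2(X^TX)^{-1}$, and passes to reciprocal eigenvalues. One then writes the least eigenvalue of $X^TX$ as $\min_{\|b\|=1}\|Xb\|^2$ and restricts this second minimization to $S$. Our proof shares with it the description (\ref{size}) of an extreme eigenvalue, but uses it only to phrase the conclusion in terms of $\lambda_1$. The normal equations, the covariance formula, the reciprocal eigenvalues and the second comparison of minima are all replaced by one use of the Pythagorean theorem. The Rayleigh argument also compares only the spectral radii, whereas (\ref{exchange}) gives the exact change in variance for every coefficient and every prediction.

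Two known facts are closest to our argument. The first is that $M-M^*$ is positive semidefinite \cite{Christensen}. Together with the explicit formulas for $M$ and $M^*$, it orders the variances of fitted values; for a recent instance see [Kawano, Parker and Li, 2026] \cite[Proposition 8.1]{Kawano}. The second is the variational formula $c^TA^{-1}c=\max_b\,(2c^Tb-b^TAb)$ for positive definite $A$ \cite[Section 3.3]{Boyd}. Claim \ref{conservation} becomes this formula if one puts $A=X^TX$ and $c=X^Ty$, substitutes the covariance formula, and expands the square. What we add is the observation that the two terms of the Pythagorean identity already are the bias and the variance in the theorem. Once that is seen, no matrix has to be computed, and the two models are compared only once, through the inclusion $S\subset\mathbb{R}^p$.

\end{document}
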